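# Sparsification of Monotone Subadditive and $k$-Submodular Functions from Evaluation Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsification, introduced by Benczúr and Karger for graph cuts [STOC'96], replaces a sum of $N$ functions by a reweighted sum of a few of them. Kudla and Živný showed how to compute sparsifiers from evaluation oracles for monotone $k$-submodular summands of low curvature. We determine what such oracles can achieve for monotone subadditive summands on $n$ elements. Sparsifiers of near-linear size exist, but the smallest size that an algorithm with $Q$ queries can guarantee is
$$\Theta\Big(\min\Big\{N,\ \frac{n^{3/2}}{\varepsilon^2\sqrt{\log Q}}\Big\}\Big).$$
This holds for large $n\le N$, small $\varepsilon$, and $\mathrm{poly}(N,n)\le Q\le 2^{n/\log^6 n}$. The upper bound counts queries only; in randomised polynomial time we attain size $O(n^{3/2}/\varepsilon^2)$. The same polynomial-time algorithm gives size $O(nk\log(nk)/\varepsilon^2)$ for non-negative monotone $k$-submodular summands of any curvature, and size $O(n\log^2 n/\varepsilon^2)$ for XOS summands.

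## 1 Introduction

Benczúr and Karger [2] proved that a near-linear number of reweighted edges suffices to approximate every cut of a graph. A cut function is a sum with one term per edge, and the same question can be asked about other sums.

Let $\mathcal D$ be a finite domain and let $F=\sum_{i=1}^N f_i$ with $f_i:\mathcal D\to\mathbb R_{\ge0}$. A vector $w\in\mathbb R^N$ is an *$\varepsilon$-sparsifier* if
$$\Big|\sum_{i=1}^N w_if_i(A)-F(A)\Big|\le\varepsilon F(A)\qquad\forall A\in\mathcal D. \tag{1}$$
Its *size* is the number of its nonzero entries. The summands are given by evaluation oracles, so a *query* returns one value $f_i(A)$.

Rafiey and Yoshida [13] sparsified sums of submodular functions by sampling $f_i$ in proportion to its *peak contribution* $\max_A f_i(A)/F(A)$. Kudla and Živný [12] observed that this method does not depend on submodularity, and that its expensive step is computing the sampling probabilities. They carried out that step efficiently for monotone $k$-submodular functions of low curvature. Their work leads to a question distinct from existence: *how small a sparsifier can be found by evaluating the summands?*

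We study this question for three classes of functions on a ground set $E$ of size $n$.

- A function $f:2^E\to\mathbb R_{\ge0}$ is *monotone subadditive* if $f(\varnothing)=0$ and $f(A)\le f(A\cup B)\le f(A)+f(B)$ for all $A,B$.
- It is *XOS* if it is a maximum of non-negative additive functions. XOS functions are monotone subadditive. They include all monotone submodular functions with $f(\varnothing)=0$.
- Identify a $k$-tuple of disjoint subsets of $E$ with a set $A\subseteq E\times[k]$ that gives each element at most one label. Let $A\sqcup B$ be $A\cup B$ without the elements that receive two labels. A function on these sets is *$k$-submodular* [8] if $f(A\cap B)+f(A\sqcup B)\le f(A)+f(B)$, and *monotone* if it is non-decreasing under inclusion. Its *curvature* is the least $c\ge0$ such that every marginal gain is at least $1-c$ times the corresponding gain at $\varnothing$. Low curvature means $c<1$.

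Kenneth and Krauthgamer [10] obtained size $O(n^2/\varepsilon^2)$ for monotone submodular summands from singleton values. Their argument also gives $O(n^2/\varepsilon^2)$ for the first two classes above and $O(n^2k\log(k+1)/\varepsilon^2)$ for the third.

Jambulapati, Lee, Liu and Sidford [9] gave near-linear sparsifiers for sums of seminorms. Khanna, Putterman and Sudan [11] deduced an efficient near-linear construction for monotone submodular summands. An XOS function is the restriction of a seminorm to $\{0,1\}^n$, so [9] also proves existence for XOS summands. However, the algorithm of [9] evaluates the seminorms at real vectors, which an oracle for a set function does not allow.

Most recently, Bao, Cai, Chen, He and Zhang [1] used submodular minimisation to reach size $O(n^2\log n/\varepsilon^2)$ for all non-negative submodular summands. They asked whether their techniques apply to $k$-submodular functions.

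**Contributions.** Our main result is a tight trade-off between queries and size. Let $s(N,n,\varepsilon,Q)$ be the least $s$ for which some randomised algorithm does the following. Given any $N$ monotone subadditive functions on $n$ elements, it makes at most $Q$ queries and, with probability at least $2/3$, returns an $\varepsilon$-sparsifier of size at most $s$. Computation between queries is unrestricted.

**Theorem 1.** *There is a constant $C$ such that, whenever $N\ge n\ge C$, $0<\varepsilon\le1/600$ and $(Nn)^C\le Q\le2^{n/\log^6n}$,*
$$s(N,n,\varepsilon,Q)=\Theta\Big(\min\Big\{N,\ \frac{n^{3/2}}{\varepsilon^2\sqrt{\log Q}}\Big\}\Big).$$
*The implied constants are absolute.*

Every such sum has a sparsifier of size $O(n\log^2n/\varepsilon^2)$ (Corollary 4). Theorem 1 therefore gives an unconditional polynomial gap between the sparsifiers that exist and those that can be found. For example, with $\varepsilon=1/600$ and $N=n^2$, size $n^{3/2-a}$ requires $2^{\Omega(n^{2a})}$ queries for each fixed $0<a<1/2$.

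Our second result comes within a factor $O(\sqrt{\log Q})$ of Theorem 1 in polynomial time. It also shows that the polynomial gap is absent in the other two classes.

**Theorem 2.** *Let $n\ge2$ and $\varepsilon\in(0,1)$. There is a randomised polynomial-time algorithm that, with probability at least $1-n^{-2}$, returns an $\varepsilon$-sparsifier of size*

1. *$O(nk\log(nk)/\varepsilon^2)$ if the $f_i$ are non-negative, monotone and $k$-submodular;*
2. *$O(n\log^2n/\varepsilon^2)$ if the $f_i$ are XOS;*
3. *$O(n^{3/2}/\varepsilon^2)$ if the $f_i$ are monotone subadditive.*

*It makes $O(Nnk\log(nk))$ queries, where $k=1$ in parts 2 and 3. At the cost of a further factor $O(\log(nk))$ in the size, $N(2nk+1)$ queries suffice.*

Part 1 removes the curvature assumption of [12] and answers the question of [1] for monotone $k$-submodular functions. For fixed $\varepsilon$, parts 1 and 2 are optimal up to their logarithmic factors, because no term can be dropped from the sum of the $nk$ indicators $A\mapsto[u\in A]$. The query bound $N(2nk+1)$ is optimal up to a constant factor (Proposition 10).

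All our upper bounds come from one algorithm, which builds sampling probabilities from additive under-estimates of the individual summands. Several ingredients have precedents.

- The sampling analysis in Lemma 12 is a form of the *positive chaining* of [1]. We allow a loss that depends on the size of a set, which is what keeps extra logarithms out of Theorem 1.
- The logarithmic potential is modelled on online row sampling [4].
- Additive under-estimates of subadditive functions are familiar from auction theory [3, 5].
- The lower bound hides a random set from all queries, as in [6, 15].

## 2 The Core Algorithm

In this section we reduce sparsification to a problem about a single summand. The proof of the reduction is in Appendix A.

Let $U$ be a set of size $m\ge2$. Let $\mathcal D\subseteq2^U$ contain all singletons and be closed under taking subsets. We call $f:\mathcal D\to\mathbb R_{\ge0}$ monotone subadditive if the conditions of Section 1 hold whenever $A\cup B\in\mathcal D$. For $z\in\mathbb R^U$ we write $z(A)=\sum_{e\in A}z_e$. Arithmetic on oracle values, including $\lfloor\log_2(\cdot)\rfloor$, has unit cost.

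Let $\gamma:[m]\to[1,\infty)$ be non-decreasing. A *pricing routine for $f$ with distortion $\gamma$* takes a nonempty set $Z\subseteq U$, not necessarily in $\mathcal D$. It returns a possibly random vector $z\in\mathbb R^U_{\ge0}$, supported on $Z$, such that for every nonempty $A\in\mathcal D$ with $A\subseteq Z$:

- **(P1)** the total $z(Z)$ is not random, and $z(Z)\ge f(A)$;
- **(P2)** $\mathbb E[z(A)]\le\gamma(|A|)f(A)$.

By monotonicity, (P2) then holds for all nonempty $A\in\mathcal D$. Put
$$\Gamma=\gamma(m)+\sum_{t=1}^m\frac{\gamma(t)}t .$$

The algorithm maintains a price $y_e$ for each element. A summand that is large on cheap elements receives a high sampling probability and raises the prices of those elements. The prices stay in a bounded range, so this cannot happen often.

**Algorithm 1 (Sparsification by pricing).** The input consists of $f_1,\dots,f_N$, an error $\varepsilon\in(0,1)$, and a number of passes $P$ with $1\le P\le\lceil\log_2m\rceil$.

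1. Set $L=2^{11}\Gamma/\varepsilon^2$ and $y_e=F(\{e\})/m$. Discard the elements with $y_e=0$. If none remains, return $0$.
2. For $p=1,\dots,P$, and within each pass for $i=1,\dots,N$:
   - Form the levels $U_j=\{e:2^j\le y_e<2^{j+1}\}$, $j\in\mathbb Z$.
   - Run the pricing routine for $f_i$ on each nonempty $U_j$. Let $z^j$ be $2^p$ times its output.
   - Let $s_{p,i}=\max_j z^j(U_j)/2^j$, and let $z=z^j$ for the least maximising $j$.
   - Set $\kappa_{p,i}=\min\{1,Ls_{p,i}\}$.
   - Update $y_e\leftarrow y_e+\min\{z_e,\,y_e/L\}$ for every $e$.
3. Choose the pass $p$ that minimises $\sum_i\kappa_{p,i}$.
4. Independently for each $i$, set $w_i=1/\kappa_{p,i}$ with probability $\kappa_{p,i}$, and $w_i=0$ otherwise. Return $w$.

**Theorem 3.** *Suppose that every $f_i$ is monotone subadditive on $\mathcal D$ and has a pricing routine with distortion $\gamma$. With probability at least $1-1/(3m^2)$, Algorithm 1 returns an $\varepsilon$-sparsifier of size*
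$$O\Big(\frac{\Gamma m}{\varepsilon^2}\cdot\frac{\log(m\Gamma)}P\Big).$$

In all our applications $\Gamma\le m^{O(1)}$. The size is then $O(\Gamma m/\varepsilon^2)$ for $P=\lceil\log_2m\rceil$, and a single pass loses a factor $O(\log m)$.

**Corollary 4.** *Every sum of monotone subadditive functions on $n\ge2$ elements has an $\varepsilon$-sparsifier of size $O(n\log^2n/\varepsilon^2)$.*

*Proof.* We use the uniform prices of Dobzinski [5]. If $f(Z)=0$, return $0$. Otherwise let $D_\lambda\subseteq Z$ maximise $f(D)-\lambda|D|$, and call the maximum $v(\lambda)$. For $A\subseteq D_\lambda$, optimality gives
$$\lambda|A|\le f(D_\lambda)-f(D_\lambda\setminus A)\le f(A).$$

Let $J=\lceil\log_2(2n)\rceil$. We have $v(f(Z))=0$, $v(2^{-J}f(Z))\ge f(Z)/2$ and $v(\lambda)-v(2\lambda)\le\lambda|D_\lambda|$. Hence some $\lambda=2^{-j}f(Z)$ with $j\in[J]$ satisfies $\lambda|D_\lambda|\ge f(Z)/(2J)$. Spreading $f(Z)$ evenly over this $D_\lambda$ is a pricing routine with distortion $2J$. Theorem 3 applies with $\Gamma=O(\log^2n)$. ∎

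## 3 Monotone Subadditive Functions

Throughout this section $U=E$, $m=n$ and $\mathcal D=2^E$. The routine in Corollary 4 solves a maximisation problem over all subsets. We replace it by two routines that need fewer queries.

The *random-order routine* orders $Z$ uniformly at random and lets $z_e$ be the marginal gain of $e$ with respect to its predecessors. It makes $|Z|$ queries. The vector $\mathbb E[z]$ is the Shapley value [14] of $f$ restricted to $Z$.

**Lemma 5.** *For monotone subadditive $f$, the random-order routine has distortion $\gamma(t)=\frac\pi2\sqrt t$.*

Here $\Gamma=O(\sqrt n)$. Since the levels are disjoint, Algorithm 1 makes at most $(P+1)Nn$ queries. Part 3 of Theorem 2 follows. More queries reduce the distortion.

**Lemma 6.** *Let $q\ge1$ and $\beta\in(0,1/2)$. Every monotone subadditive $f$ has a pricing routine with distortion*
$$\gamma(t)=16\lceil\log_2(4n)\rceil(1+\ln n)+64\sqrt{t/q},$$
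*whose output can be sampled, up to total variation distance $\beta$, with $\exp(2q)\,n^{O(1)}\log(1/\beta)$ queries.*

The next theorem shows that the resulting size is best possible.

**Theorem 7.** *There is a constant $c>0$ such that, for all sufficiently large $n$, all $n\le N\le Q\le2^{cn}$ and all $0<\varepsilon\le1/600$,*
$$s(N,n,\varepsilon,Q)\ge c\,\min\Big\{N,\ \frac{n^{3/2}}{\varepsilon^2\sqrt{\log Q}}\Big\}.$$
*This holds even if a query at $S$ returns all of $f_1(S),\dots,f_N(S)$.*

*Proof of Theorem 1.* The lower bound is Theorem 7, and the all-ones vector gives $s\le N$.

For the remaining bound, run Algorithm 1 with $P=\lceil\log_2n\rceil$, using Lemma 6 with $q=\frac14\ln Q$ and $\beta=1/(100PNn)$. There are at most $PNn$ calls, so approximate sampling adds at most $1/100$ to the failure probability. The number of queries is $\sqrt Q\,(Nn)^{O(1)}$, which is at most $Q$ if $C$ is large. Since $q\le n/\log^6n$, we have
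$$\Gamma=O\big(\log^3n+\sqrt{n/q}\big)=O\big(\sqrt{n/\log Q}\big).$$
Theorem 3 gives the claimed size. ∎

### 3.1 Proof of Lemma 5

The marginal gains telescope to $z(Z)=f(Z)$, so (P1) holds.

Fix $A\subseteq Z$ with $|A|=t\ge1$. Let $R$ contain each element of $Z$ independently with probability $x$, and put
$$I_A(x)=\sum_{e\in A}\mathbb E\big[f(R\cup\{e\})-f(R\setminus\{e\})\big].$$
Generate the random order from independent uniform arrival times in $[0,1]$. Conditioning on the arrival time of each $e\in A$ gives
$$\mathbb E[z(A)]=\int_0^1I_A(x)\,dx. \tag{2}$$

The sets $R\setminus A$ and $R\cap A$ are independent, so
$$x(1-x)I_A(x)=\operatorname{Cov}\big(f(R),|R\cap A|\big)=\operatorname{Cov}\big(f(R)-f(R\setminus A),\,|R\cap A|\big).$$
The variable $f(R)-f(R\setminus A)$ lies in $[0,f(A)]$, so its standard deviation is at most $f(A)/2$. By Cauchy–Schwarz,
$$I_A(x)\le\frac{f(A)\sqrt t}{2\sqrt{x(1-x)}}.$$
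Integrating gives $\mathbb E[z(A)]\le\frac\pi2\sqrt t\,f(A)$. ∎

### 3.2 Proof of Lemma 6

In (2), all inclusion probabilities grow together. We now raise them one set at a time, always choosing the cheapest set, and charge the increase in value to that set. Many samples let us predict the effect of long steps, and longer steps give a smaller distortion.

Assume $f(Z)>0$, since otherwise we return $0$. For $x\in[0,1]^Z$, let $\tilde f(x)=\mathbb E[f(R)]$, where $R$ contains each $e$ independently with probability $x_e$. If $x\le x'$ differ only on $T$, the monotone coupling gives
$$0\le\tilde f(x')-\tilde f(x)\le f(T). \tag{3}$$

Let $J=\lceil\log_2(4n)\rceil$. At $x=2^{-J}\mathbf 1$, the set $R$ is nonempty with probability at most $1/4$. At $x=\frac12\mathbf 1$, the sets $R$ and $Z\setminus R$ have the same distribution, and their values sum to at least $f(Z)$. Hence
$$\tilde f(\tfrac12\mathbf 1)-\tilde f(2^{-J}\mathbf 1)\ge f(Z)/4. \tag{4}$$

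**The routine.** There is one phase for each $\alpha=2^{-J},2^{-J+1},\dots,1/4$. It moves $x$ from $\alpha\mathbf 1$ to $2\alpha\mathbf 1$. Call $e$ *active* while $x_e<2\alpha$, and put
$$\delta_r=\min\big\{1,\sqrt{q/(\alpha r)}\big\}.$$
For a nonempty set $T$ of active elements, obtain $x^T$ from $x$ by replacing $x_e$ with $\min\{2\alpha,\,x_e+\alpha\delta_{|T|}\}$ for every $e\in T$. Write $\Delta(T)=\tilde f(x^T)-\tilde f(x)$ and $\eta=1/(8n^2J)$.

A *move* first computes, for all such $T$, estimates $D(T)\ge0$ with
$$\Delta(T)-\eta f(Z)\le D(T)\le\Delta(T). \tag{5}$$
It then chooses $T$ to minimise the *rate* $D(T)/(|T|\delta_{|T|})$, charges $D(T)/|T|$ to each element of $T$, and sets $x\leftarrow x^T$. After the last phase, the accumulated charges are rescaled to have total $f(Z)$ and are returned as $z$.

**The total charge.** Assume for now that (5) always holds. Since $\delta_r\ge1/n$, each element takes part in at most $n$ moves per phase. There are thus at most $n^2J$ moves. By (4) and (5), the total charge is at least $f(Z)/4-n^2J\eta f(Z)=f(Z)/8$. The rescaling factor is therefore at most $8$.

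**The charge to a set.** We argue as in the analysis of greedy set cover. Fix a phase and a set $A\subseteq Z$ of size $t$. List its elements as $e_1,\dots,e_t$ in reverse order of becoming inactive, breaking ties arbitrarily.

At the start of any move involving $e_r$, all of $e_1,\dots,e_r$ are active. By (3) and (5), the chosen rate is at most $f(A)/(r\delta_r)$. A move on $T\ni e_r$ charges $e_r$ its rate times $\delta_{|T|}$. These factors $\delta_{|T|}$ sum to less than $1$ before the last move involving $e_r$, and so to at most $2$ in all. The phase thus charges $A$ at most
$$\sum_{r=1}^t\frac{2f(A)}{r\delta_r}\le2f(A)\sum_{r=1}^t\Big(\frac1r+\sqrt{\frac\alpha{qr}}\Big)\le2f(A)\Big(1+\ln n+2\sqrt{\frac{\alpha t}q}\Big).$$
There are fewer than $J$ phases, and $\sum_\alpha\sqrt\alpha<2$. After rescaling, $z(A)\le\gamma(t)f(A)$.

**The estimates.** One collection of samples serves all sets $T$. Draw $R$ according to $x$, and let $\Lambda_T(R)$ be its probability under $x^T$ divided by its probability under $x$. Then $(\Lambda_T(R)-1)f(R)$ has mean $\Delta(T)$. Since $\alpha\le x_e\le1/2$,
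$$\mathbb E[\Lambda_T^2]=\prod_{e\in T}\Big(1+\frac{(x^T_e-x_e)^2}{x_e(1-x_e)}\Big)\le\exp\big(2\alpha|T|\delta_{|T|}^2\big)\le\exp(2q).$$
The estimator therefore has variance at most $\exp(2q)f(Z)^2$.

By Chebyshev's inequality, a mean of $O(\exp(2q)/\eta^2)$ samples is within $\eta f(Z)/2$ of $\Delta(T)$ with probability at least $3/4$. The median of $O(n+\log(n^2J/\beta))$ independent means has this accuracy for all $T$ simultaneously, except with probability $\beta/(n^2J)$. Subtracting $\eta f(Z)/2$ and taking the positive part gives (5).

So (5) holds throughout with probability at least $1-\beta$, and the number of queries is as claimed. The output conditioned on this event satisfies (P1) and (P2). ∎

### 3.3 Proof of Theorem 7

The hard instance has a hidden set $T$. Most summands are small on subsets of $T$, while a small fraction are large there and fluctuate. A sparsifier must keep $\Omega(n/\varepsilon^2)$ summands of the second kind, but the algorithm cannot tell the two kinds apart.

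We use Hoeffding's inequality [7] in the following form. If $X$ counts the marked items among $r$ items drawn without replacement, then each of $\mathbb P[X\ge\mathbb EX+a]$ and $\mathbb P[X\le\mathbb EX-a]$ is at most $\exp(-2a^2/r)$.

Ignoring up to three elements, assume $n=4d$. We may also assume $\varepsilon\ge2^{-cn}$, since at this value the minimum in the theorem already equals $N$. Put
$$\ell=\sqrt{2n\ln(40Q)},\qquad\rho=\ell/d .$$
For small $c$ and large $n$ we have $20\le\ell\le d/6$.

**The functions.** Let $T\subseteq E$ be a uniformly random set of size $2d$. Fix a maximal family $\mathcal A$ of $d$-subsets of $T$ whose pairwise intersections have size at most $3d/4$. A given member meets at most an $\exp(-d/8)$ fraction of all $d$-subsets of $T$ in more than $3d/4$ elements. By maximality, $|\mathcal A|\ge\exp(d/8)$.

The following functions vanish at $\varnothing$. For $S\ne\varnothing$, write $a=|S\cap T|$ and $b=|S\setminus T|$. For $\xi\in\{-1,1\}^{\mathcal A}$, define
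$$\begin{aligned}
g(S)&=3\ell+|S|,\\
g_0(S)&=3\ell+\operatorname{median}\{2b-\ell,\ |S|,\ 2b+\ell\},\\
g_\xi(S)&=\max\Big\{g(S),\ \tfrac32a,\ \max_{A\in\mathcal A:\ \xi_A=1}2|S\cap A|\Big\},
\end{aligned}$$
where an empty maximum is $0$.

All these functions are monotone. The function $g$ is subadditive, and $g_\xi$ is a maximum of subadditive functions. The function $g_0$ is subadditive because $2b+2\ell\le g_0(S)\le2b+4\ell$ for $S\ne\varnothing$. Using $\ell\le d/6$, we obtain for $A\in\mathcal A$
$$g_0(T)=g_0(A)=4\ell,\qquad g_\xi(T)=3d,\qquad g_\xi(A)=\frac{7+\xi_A}4\,d. \tag{6}$$

Call $S$ *balanced* if $|a-b|\le\ell$. For a nonempty balanced set, $2b-\ell\le|S|\le2b+\ell$ and $2a\le|S|+\ell$. Hence $g_0=g_\xi=g$ on balanced sets.

Let $B$ contain each $i\in[N]$ independently with probability $\rho$. Put $f_i=g_0$ for $i\notin B$. Put $f_i=g_{\xi^i}$ for $i\in B$, where all signs $\xi^i_A$ are independent and uniform.

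**What the algorithm sees.** Let $s$ be the bound in the theorem. Fix the random choices of the algorithm and run it on $N$ copies of $g$. Let $w$ be its output. The vector $w$ and the queries of this run do not depend on $T$, $B$ or the signs.

A fixed set is unbalanced with probability at most $2\exp(-\ell^2/(2n))=1/(20Q)$. So with probability at least $19/20$ over $T$, all these queries are balanced, and the algorithm also outputs $w$ on our instance. If $w$ has size greater than $s$, the algorithm then fails. Assume that its size is at most $s$.

Let $I=\{i\in B:w_i\ne0\}$. Note that $\rho N\ge4\ell\ge80$. By the inequalities of Chebyshev and Markov respectively, each of
$$\rho N/2\le|B|\le2\rho N,\qquad|I|\le20\rho s \tag{7}$$
fails with probability at most $1/20$. Fix $T$ and $B$ such that the queries are balanced and (7) holds. We show that $w$ is then an $\varepsilon$-sparsifier with probability at most $1/20$ over the signs.

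**The weight on $I$.** Let $W=\sum_iw_i$ and $W_B=\sum_{i\in B}w_i$. Whether (1) holds at a singleton and at $T$ does not depend on the signs, so we may assume that it does. Singletons are balanced, which gives $|W-N|\le\varepsilon N$. At $T$, (6) gives
$$\big|4\ell(W-N)+(3d-4\ell)(W_B-|B|)\big|\le\varepsilon\big(4\ell N+(3d-4\ell)|B|\big).$$
Since $3d-4\ell\ge2d$, it follows that
$$\big|W_B-|B|\big|\le\varepsilon|B|+4\varepsilon\rho N\le6\varepsilon\rho N.$$
In particular $W_B\ge\rho N/4$. For $c\le1/160$, (7) gives $|I|\le\rho N/8$. Therefore
$$V:=\sum_{i\in I}|w_i-1|\ge W_B-|I|\ge\rho N/8. \tag{8}$$

**One test set.** For $A\in\mathcal A$, let $X_A=\sum_{i\in B}(w_i-1)\xi^i_A$. These variables are independent and symmetric. By (6),
$$\sum_i(w_i-1)f_i(A)=K+\frac d4X_A,\qquad F(A)\le4\ell N+2d|B|\le8\rho dN,$$
where $K$ depends neither on $A$ nor on the signs.

Suppose that $K\ge0$; otherwise replace $X_A$ by $-X_A$. Then (1) fails at $A$ if $X_A>32\varepsilon\rho N$. Put $\theta=300\varepsilon\le1/2$. By (8), it is enough that $X_A\ge\theta V$. We claim that
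$$\mathbb P[X_A\ge\theta V]\ge\frac{\theta^2}4\exp(-4\theta^2|I|). \tag{9}$$

To prove this, define a second distribution $\mathbb P'$ on $(\xi^i_A)_{i\in B}$. Mark each $i\in I$ independently with probability $2\theta$. For marked $i$, set $\xi^i_A$ to the sign of $w_i-1$, taking $+1$ if $w_i=1$. All other signs are uniform.

The marked terms of $X_A$ have a sum in $[0,V]$ with mean $2\theta V$. This sum is therefore at least $\theta V$ with probability at least $\theta$. Given the marks, the other terms have a symmetric sum. Thus $\mathbb P'[X_A\ge\theta V]\ge\theta/2$. The density $d\mathbb P'/d\mathbb P$ has second moment $(1+4\theta^2)^{|I|}$ under $\mathbb P$, so Cauchy–Schwarz gives (9).

**All test sets.** We have $\rho=O(\sqrt{(\log Q)/n})$, so (7) and the choice of $s$ give $\theta^2|I|=O(cn)$. Also $\theta^2/4\ge2^{-2cn}$. For small $c$, the right-hand side of (9) is thus at least $\exp(-d/16)$. By independence, (1) holds at every $A\in\mathcal A$ with probability at most
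$$\big(1-\exp(-d/16)\big)^{\exp(d/8)}\le1/20 .$$

For every outcome of its random choices, the algorithm therefore succeeds on the random instance with probability at most $4/20$. On some instance it succeeds with probability less than $2/3$. ∎

## 4 Monotone $k$-Submodular and XOS Functions

We now prove parts 1 and 2 of Theorem 2 by giving pricing routines of small distortion.

### 4.1 Monotone $k$-Submodular Functions

Let $f$ be non-negative, monotone and $k$-submodular. To normalise it, add a new element $*$ with a single label, and define $f'(A)=f(A)-f(\varnothing)$ and $f'(A\cup\{*\})=f(A)$. A sparsifier for the functions $f'_i$ is also one for the $f_i$, so we write $f$ for $f'$ from now on. Thus $U=(E\times[k])\cup\{*\}$, $m=nk+1$, and $\mathcal D$ consists of the sets with at most one label per element.

If $A\cup B\in\mathcal D$, then $A\sqcup B=A\cup B$. Hence $f$ is submodular on the subsets of each member of $\mathcal D$. In particular, it has diminishing marginal gains and is monotone subadditive on $\mathcal D$.

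**Lemma 8.** *The function $f$ has a deterministic pricing routine with distortion $2$ that makes at most one query per member of $Z$.*

*Proof.* Let $e_1,\dots,e_r$ be the elements that have a label in $Z$. Start from $G_0=\varnothing$ and set $G_t=G_{t-1}\cup\{u_t\}$, where $u_t\in Z$ is the labelled copy of $e_t$ with the largest marginal gain. Return $z_{u_t}=2(f(G_t)-f(G_{t-1}))$, with all other entries zero.

For (P1) we use the hybrid argument of Ward and Živný [16]. By monotonicity it suffices to consider $A=\{a_1,\dots,a_r\}\subseteq Z$, where $a_t$ is a labelled copy of $e_t$. Let $A_t=G_t\cup\{a_{t+1},\dots,a_r\}$. Monotonicity, diminishing gains and the greedy choice give, in this order,
$$\begin{aligned}
f(A_{t-1})-f(A_t)&\le f(A_{t-1})-f(A_{t-1}\setminus\{a_t\})\\
&\le f(G_{t-1}\cup\{a_t\})-f(G_{t-1})\\
&\le f(G_t)-f(G_{t-1}).
\end{aligned}$$
Summing over $t$ yields $f(A)\le2f(G_r)=z(Z)$.

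For (P2), diminishing gains give, for any $A\in\mathcal D$,
$$z(A)\le2\sum_{t:\,u_t\in A}\big(f(A\cap G_t)-f(A\cap G_{t-1})\big)=2f(A\cap G_r)\le2f(A).\qquad∎$$

Here $\Gamma=O(\log(nk))$. Each summand is queried once at $\varnothing$, $nk$ times in Step 1, and at most $nk$ times per pass, since $*$ needs no query. Theorem 3 gives part 1 of Theorem 2.

### 4.2 XOS Functions

We return to $U=E$ and $\mathcal D=2^E$. The algorithm needs no access to the additive functions that define an XOS function; they appear only in the analysis.

**Lemma 9.** *For XOS $f$, the random-order routine has distortion $\gamma(t)=1+\ln t$.*

*Proof.* We keep the notation of Section 3.1. Let $c_R\le f$ be a non-negative additive function with $c_R(R)=f(R)$. For $e\in R$ we have $f(R)-f(R\setminus\{e\})\le c_R(\{e\})$. Hence
$$xI_A(x)=\mathbb E\sum_{e\in A\cap R}\big(f(R)-f(R\setminus\{e\})\big)\le\mathbb E[c_R(A)]\le f(A).$$
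Subadditivity also gives $I_A(x)\le tf(A)$. By (2),
$$\mathbb E[z(A)]\le f(A)\int_0^1\min\{t,1/x\}\,dx=(1+\ln t)f(A).\qquad∎$$

Now $\Gamma=O(\log^2n)$, and Theorem 3 gives part 2 of Theorem 2.

### 4.3 The Number of Queries

**Proposition 10.** *Let $N\ge4$, $nk\ge2$ and $\varepsilon\le1/2$. Suppose that, for every sum of $N$ non-negative monotone $k$-submodular functions, an algorithm returns an $\varepsilon$-sparsifier of size at most $N/4$ with probability at least $2/3$. Then it makes more than $Nnk/4$ queries in the worst case. For $k=1$ the hard instances are XOS.*

*Proof.* Let $E=[n]$ and give the pair $(e,j)$ weight $(4N)^e$. In the reference instance, every summand maps $A$ to the largest weight in $A$, and $\varnothing$ to $0$. Choose $(i,e,j)$ uniformly at random and multiply the weight of $(e,j)$ in $f_i$ by $3N$. All these functions are restrictions of monotone submodular functions on $2^{E\times[k]}$, so they are monotone and $k$-submodular.

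A query detects the change only if it is made to $f_i$ and $(e,j)$ is the pair with the largest element in the queried set. Each query thus detects at most one triple. Fix the random choices of an algorithm with at most $Nnk/4$ queries, and let $w$ be its output on the reference instance. With probability at least $3/4$, it also outputs $w$ on the changed instance.

If $w$ has size at most $N/4$, then $w_i=0$ with probability at least $3/4$. In that case, (1) at $\{(e,j)\}$ requires the sum of the entries of $w$ to be at least $(4N-1)/2$. At any other singleton, (1) requires this sum to be at most $3N/2$. These conditions are incompatible, so the success probability is at most $1/2$. ∎

## References

[1] Z. Bao, D. Cai, X. Chen, Y. He and C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777, 2026.

[2] A. A. Benczúr and D. R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC 1996.

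[3] K. Bhawalkar and T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. SODA 2011.

[4] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM 2016.

[5] S. Dobzinski. Two randomized mechanisms for combinatorial auctions. APPROX/RANDOM 2007.

[6] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40(4), 2011.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. ISCO 2012.

[9] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying sums of norms. FOCS 2023. arXiv:2305.09049.

[10] Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. ICALP 2024. arXiv:2307.09110.

[11] S. Khanna, A. Putterman and M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. ICALP 2024.

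[12] J. Kudla and S. Živný. Sparsification of monotone $k$-submodular functions of low curvature. arXiv:2302.03143, 2023.

[13] A. Rafiey and Y. Yoshida. Sparsification of decomposable submodular functions. AAAI 2022. arXiv:2201.07289.

[14] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

[15] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40(6), 2011.

[16] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms* 12(4), 2016.

## A Proof of Theorem 3

By monotonicity and subadditivity, the elements discarded in Step 1 affect no value of any $f_i$. We remove them from $U$ and keep $m$ as an upper bound on $|U|$. Note that $\Gamma\ge1+\ln m$ and $\Gamma\ge\gamma(1)$.

We first show that the prices do not overestimate $F$ by much. Let $y^{(0)}$ be the initial price vector and $y^{(p)}$ the vector after pass $p$.

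**Lemma 11.** *With probability at least $1-1/(10m^2)$, for every pass $p$, every nonempty $A\in\mathcal D$ and every $e\in U$,*
$$y^{(p)}(A)\le16\cdot2^p\gamma(|A|)F(A),\qquad y_e^{(P)}\le32m^2\Gamma\,y_e^{(0)}.$$

*Proof.* Number the iterations of Step 2 by $\tau=1,\dots,PN$. Let $z_\tau$ be the vector selected in iteration $\tau$, and let $\mu_\tau$ be its expectation given the earlier iterations. Write $y_\tau$ for the prices after iteration $\tau$, and put
$$Y_\tau=y^{(0)}+\sum_{\sigma\le\tau}\mu_\sigma .$$

By (P1), the selected level is determined by the earlier iterations. In the iteration $(p,i)$, (P2) therefore gives $\mu_\tau(A)\le2^p\gamma(|A|)f_i(A)$. Monotonicity gives $y^{(0)}(A)\le F(A)$. Hence
$$Y_{pN}(A)\le2^{p+1}\gamma(|A|)F(A).$$
Since $2^P\le2m$, this implies $Y_{\tau,e}\le4m^2\Gamma y_e^{(0)}$ for all $\tau$. It remains to show that $y_\tau\le8Y_\tau$ for all $\tau$ with the stated probability.

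Fix an element $e$ and omit it from the notation. Fix a threshold $\theta=2^\nu y^{(0)}$, where $\nu$ is an integer with $2\le\nu\le\log_2(32m^2\Gamma)$. Let $u_\tau=\min\{z_\tau,\theta/L\}$. Since $\exp(x)\le1+2x$ on $[0,1]$, the process
$$M_\tau=\exp\Big(\frac L\theta\sum_{\sigma\le\tau}(u_\sigma-2\mu_\sigma)\Big)$$
is a non-negative supermartingale with $M_0=1$. It therefore reaches $\exp(L/2)$ with probability at most $\exp(-L/2)$.

Suppose that $y_\tau>8Y_\tau$, and take the threshold with $4Y_\tau\le\theta<8Y_\tau$. Until the price reaches $\theta$, its increment in iteration $\sigma$ is at most $u_\sigma$. Thus
$$\sum_{\sigma\le\tau}u_\sigma\ge\theta-y^{(0)},\qquad\sum_{\sigma\le\tau}\mu_\sigma\le\theta/4-y^{(0)},$$
and so $M_\tau\ge\exp(L/2)$. A union bound over elements and thresholds bounds the failure probability by $m\log_2(32m^2\Gamma)\exp(-2^{10}\Gamma)\le1/(10m^2)$. ∎

The next lemma uses a standard concentration bound. Let $X$ be a sum of independent variables with values in $[0,b]$, and let $\mu=\mathbb EX$. For $0<\lambda\le1$ and $u>0$,
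$$\mathbb P\big[|X-\mu|>\lambda\mu+bu/\lambda\big]\le2\exp(-u). \tag{10}$$
Indeed, $\exp(x)\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp(\pm\lambda(X-\mu)/b)\le\exp(\lambda^2\mu/b)$, and Markov's inequality applies.

**Lemma 12.** *Let $y\in\mathbb R^U_{>0}$ and $s_1,\dots,s_N\ge0$ satisfy, for all nonempty $A\in\mathcal D$ and all $i$,*
$$y(A)\le16\gamma(|A|)F(A),\qquad f_i(A)\le2s_i\max_{e\in A}y_e. \tag{11}$$
*Sample $w$ as in Step 4 with probabilities $\kappa_i=\min\{1,Ls_i\}$. Then $w$ is an $\varepsilon$-sparsifier with probability at least $1-1/(10m^2)$.*

*Proof.* Let $U_j$ be the levels of $y$. For nonempty $A\in\mathcal D$, let $j(A)$ be the lowest level that meets $A$, and let $A^-=A\setminus U_{j(A)}$. Put $d_i(A)=f_i(A)-f_i(A^-)$. Then
$$0\le d_i(A)\le f_i(A\cap U_{j(A)})\le4s_i2^{j(A)}.$$
Indices with $\kappa_i\in\{0,1\}$ contribute no error, since $\kappa_i=0$ forces $f_i=0$. For the other indices, $0\le w_id_i(A)\le4\cdot2^{j(A)}/L$.

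Let $h(t)=t(1+\ln(m/t))$. This function increases on $[1,m]$, and $\binom mt\le\exp(h(t))$. Apply (10) with $\lambda=\varepsilon/2$ and $u=4h(|A|)$. Except with probability $2\sum_{t=1}^m\exp(-3h(t))\le1/(10m^2)$, every nonempty $A\in\mathcal D$ satisfies
$$\Big|\sum_i(w_i-1)d_i(A)\Big|\le\frac\varepsilon2\big(F(A)-F(A^-)\big)+\frac{32}{\varepsilon L}\,2^{j(A)}h(|A|). \tag{12}$$

Fix a nonempty $S\in\mathcal D$, and let $y_1\ge y_2\ge\cdots$ be the prices of its elements. Let $\mathcal C$ be the chain of nonempty sets $S,S^-,(S^-)^-,\dots$. Each $A\in\mathcal C$ consists of the $|A|$ most expensive elements of $S$. The levels $j(A)$ are distinct, and $2^{j(A)}\le y_r$ whenever $r\le|A|$. Also $h(t)\le\sum_{r\le t}(1+\ln(m/r))$. Summing a geometric series for each $r$ gives
$$\sum_{A\in\mathcal C}2^{j(A)}h(|A|)\le2\sum_{r=1}^{|S|}y_r\Big(1+\ln\frac mr\Big).$$
Now use $\ln(m/r)\le\sum_{t=r}^m1/t$, followed by (11) and the monotonicity of $F$ and $\gamma$. The right-hand side is at most
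$$2y(S)+2\sum_{t=1}^m\frac1t\sum_{r\le\min\{t,|S|\}}y_r\le32\,\Gamma F(S).$$
Finally, sum (12) over $\mathcal C$. The differences telescope, and we obtain
$$\Big|\sum_i(w_i-1)f_i(S)\Big|\le\frac\varepsilon2F(S)+\frac{2^{10}\Gamma}{\varepsilon L}F(S)=\varepsilon F(S).\qquad∎$$

*Proof of Theorem 3.* Fix an execution of Step 2 for which the conclusion of Lemma 11 holds.

We first check (1). Consider the iteration $(p,i)$ and a nonempty $A\in\mathcal D$. Let $j^*$ be the highest level that meets $A$ at that time. By subadditivity and (P1),
$$2^pf_i(A)\le\sum_{j\le j^*}z^j(U_j)\le s_{p,i}\,2^{j^*+1}\le2s_{p,i}\max_{e\in A}y_e^{(p)},$$
where the last step uses that prices never decrease. Together with Lemma 11, this shows that $2^{-p}y^{(p)}$ and $(s_{p,i})_i$ satisfy (11) for every pass $p$. Lemma 12 thus applies to the pass chosen in Step 3.

For the size, consider the potential $\Phi=\sum_e\ln y_e$. In the iteration $(p,i)$, the selected vector satisfies $\sum_ez_e/y_e\ge s_{p,i}/2$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, the potential grows by at least
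$$\frac12\sum_e\min\Big\{\frac{z_e}{y_e},\frac1L\Big\}\ge\frac12\min\Big\{\frac{s_{p,i}}2,\frac1L\Big\}\ge\frac{\kappa_{p,i}}{4L}.$$
By Lemma 11, its total growth is at most $m\ln(32m^2\Gamma)$. The chosen pass therefore satisfies
$$\sum_i\kappa_{p,i}\le\frac{4Lm\ln(32m^2\Gamma)}P .$$
By (10) with $b=\lambda=1$, the size of $w$ is at most twice this bound plus $3(1+\ln m)$, except with probability at most $1/(10m^2)$. The three failure probabilities sum to less than $1/(3m^2)$. ∎
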